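# Memory-Optimal Stochastic Sampling from the Probability Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much memory, and how many passes over the data, are needed to sample a posterior distribution on the probability simplex. We consider $N$ observations with latent categorical labels, $K$ known components and a Dirichlet prior, and we make no assumption on the data. With $p$ passes, memory $N^{1/p}$ is sufficient, up to a polynomial in $K$ and $\log N$. It is also necessary, for every algorithm, once $K\ge4\log_2N$. The optimum is attained by the control variate of the stochastic Cox–Ingersoll–Ross process, provided that the minibatch is chosen by leverage and then held fixed, and that the reference point is a posterior mode under an inflated prior. If the data arrive in random order, one pass and memory polynomial in $K$ and $\log N$ suffice. Both guarantees are in total variation and cover sparse posteriors, and the memory for one draw is polylogarithmic in the accuracy. For latent Dirichlet allocation with two unknown topics, we show that the product of memory and passes must be almost linear in the number of documents.

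## 1 Introduction

Many Bayesian models have a parameter that is itself a distribution over $K$ categories, that is, a point of

$$\Delta_K=\Big\{\omega\in[0,\infty)^K:\ \sum_k\omega_k=1\Big\}.$$

Examples are the weights of a mixture and the topic proportions of latent Dirichlet allocation (Blei et al., 2003). When the data do not fit in memory, such parameters are often sampled using minibatches. Patterson and Teh (2013) used a Riemannian Langevin diffusion for this purpose. Baker et al. (2018) removed its discretization error, which is most harmful when many $\omega_k$ are near zero, by using the exact transitions of the Cox–Ingersoll–Ross process. Barile and Nemeth (2024) added a control variate and observed an accuracy close to that of the full-data process.

The analysis of Barile and Nemeth (2024) concerns observed labels, for which the posterior is known in closed form. It leaves three questions open. Their control variate can make the rate of the process negative when the data are sparse, and it is not known how to prevent this in general. With latent labels the control variate has to be recomputed from the data, and it is not known how often. It is also not known whether a different method could do with less memory or fewer passes.

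The closest guarantees rely on regularity. Baker et al. (2019) analyse control variates for smooth, strongly log-concave posteriors. Jordan et al. (2019) correct a fixed subsample by a full-data gradient and iterate, for independent and identically distributed data and a nondegenerate interior parameter. Their number of rounds has the same form as ours. Lee et al. (2025, 2026) obtain one-pass Gaussian approximations in regular models. On the simplex, however, the posterior may be unbounded, multimodal or supported near the boundary, and the parameter need not be identifiable. Among lower bounds, those of Johndrow et al. (2020) concern subsampling Markov chains. Trade-offs between passes and memory are classical for selection (Munro and Paterson, 1980; Guha and McGregor, 2009). For linear programming in dimension $d$, Assadi et al. (2019) achieve memory about $N^{1/p}$ with $O(dp)$ passes, and show that $p$ passes require about $N^{1/(2p)}$.

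In this paper, we answer the three questions for arbitrary data. We show that $p$ passes require memory $N^{1/p}$, up to a polynomial in $K$ and $\log N$, and that the control variate of Barile and Nemeth (2024), suitably implemented, attains this bound with positive rates. We then show that shuffling the data reduces the requirement to one pass with polylogarithmic memory, and that the $N^{1/p}$ law fails when the topics are unknown.

## 2 Stochastic Cox–Ingersoll–Ross Process with Latent Labels

Observation $i$ has an unobserved label drawn from $\omega$, and has likelihood $L_{ik}$ under label $k$. We identify the observation with the vector $L_i\in[0,\infty)^K\setminus\{0\}$ and write $\ell_i(\theta)=L_i^\top\theta$. The vectors $L_1,\dots,L_N$ are arbitrary. Observed labels correspond to coordinate vectors. Under a $\operatorname{Dir}(\alpha)$ prior, the posterior of $\omega$ is the law of $\theta/\sum_k\theta_k$, where $\theta\in(0,\infty)^K$ has density

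$$\pi(\theta)\propto e^{-U(\theta)}\prod_k\theta_k^{\alpha_k-1},\qquad U(\theta)=\mathbf 1^\top\theta-\sum_{i=1}^N\log\ell_i(\theta).\tag{1}$$

### 2.1 Control variate-based streaming algorithm

We first describe how to summarize a batch $B$ of observations in one reading, given a reference point $\eta\in(0,\infty)^K$ and a number $n\ge1$. Let $v_i$ be the vector of label probabilities at $\eta$, so that $v_{ik}=L_{ik}\eta_k/\ell_i(\eta)$. When observation $i$ arrives, compute

$$A_i=I+\sum_{j\in B,\ j\le i}v_jv_j^\top,\qquad\tau_i=v_i^\top A_i^{-1}v_i,\qquad m_i=\max\{1,\lfloor(n\tau_i)^{-1}\rfloor\}.\tag{2}$$

The $\tau_i$ are the online leverage scores of Cohen et al. (2016). Independently for each $i$, set $w_i=m_i$ with probability $1/m_i$, and $w_i=0$ otherwise. Keep the observation only if $w_i>0$. The *summary* of the batch is the function

$$V_B(\theta)=g_B^\top\theta-\sum_{i\in B}w_i\log\ell_i(\theta),\qquad g_B=\sum_{i\in B}(w_i-1)\frac{L_i}{\ell_i(\eta)}.\tag{3}$$

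It is unbiased for the negative log-likelihood of the batch, and its gradient at $\eta$ is exact. It combines a coreset (Huggins et al., 2016) with a linear correction of the kind used by Jordan et al. (2019).

Suppose that the batches partition the data, and let $\mathcal S$ be the set of kept observations. Replacing $U$ in (1) by $\hat U=\mathbf 1^\top\theta+\sum_BV_B$ gives

$$\hat\pi(\theta)\propto\prod_k\theta_k^{\alpha_k-1}e^{-\hat b_k\theta_k}\prod_{i\in\mathcal S}\ell_i(\theta)^{w_i},\qquad\hat b=\mathbf 1+\sum_Bg_B.\tag{4}$$

To sample from (4), draw $w_i$ labels for each $i\in\mathcal S$ with probabilities $L_{ik}\theta_k/\ell_i(\theta)$, and let $\hat a$ be $\alpha$ plus the label counts. Then run the processes

$$\mathrm d\theta_k=(\hat a_k-\hat b_k\theta_k)\,\mathrm dt+\sqrt{2\theta_k}\,\mathrm dW_k\tag{5}$$

for a fixed time, using their exact transitions (Cox et al., 1985). If every $\hat b_k>0$, then given the labels the $\theta_k$ are independent $\operatorname{Gamma}(\hat a_k,\hat b_k)$ variables, so this step leaves $\hat\pi$ invariant.

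When the labels are observed, the posterior is $\operatorname{Dir}(a)$ for a known $a$. Uniform subsampling and $\eta=a-\mathbf 1$ then give $\hat b_k=(\hat a_k-1)/(a_k-1)$, and (5) is the alternative parametrization of Barile and Nemeth (2024). Our sampler differs from theirs in the subsampling probabilities, in keeping $\mathcal S$ fixed, and in the reference point. We take $\eta$ to be a mode under a prior with $\mu$ extra counts in every category, and we decrease $\mu$ geometrically. These modes form the central path of an interior point method (Nesterov and Nemirovskii, 1994).

**Algorithm 1 ($p$ passes, any order).** Let $\mu_j=(2N)^{1-j/p}$ and $\eta_0=\mu_0\mathbf 1$. In pass $j=1,\dots,p$, summarize the whole dataset as one batch with reference point $\eta_{j-1}$. If $j<p$, let $\eta_j$ minimize $\hat U(\theta)-\mu_j\sum_k\log\theta_k$, and discard the summary. Return the $\hat\pi$ of the last pass.

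**Algorithm 2 (one pass, random order).** Let $J=\lceil\log_2(2N)\rceil$, $q_j=2^{j-J}$, $\mu_j=\rho/q_j$ and $\eta_0=\mu_0\mathbf 1$, where $\rho\ge2$ is a parameter. Cut the stream into consecutive batches $B_0,\dots,B_J$, whose sizes are drawn from the multinomial distribution with probabilities $q_0,q_1-q_0,\dots,q_J-q_{J-1}$. Summarize $B_j$ with reference point $\eta_j$. If $j<J$, let $\eta_{j+1}$ minimize

$$F_j(\theta)=\mathbf 1^\top\theta+q_j^{-1}\sum_{l\le j}V_{B_l}(\theta)-\mu_{j+1}\sum_k\log\theta_k.$$

Return the $\hat\pi$ formed from all the summaries.

Each algorithm uses $O(K^2)$ arithmetic operations per observation read, and one convex minimization per pass or batch.

### 2.2 Theoretical analysis

Throughout, $N,K\ge2$ are known, $0<\varepsilon\le1/2$, and $0<\alpha_k\le\bar\alpha$ for a fixed $\bar\alpha\ge1$. The constants $c,C>0$ depend only on $\bar\alpha$. We put

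$$\Lambda=\log\frac{NK}{\varepsilon\min(1,\alpha_1,\dots,\alpha_K)}.$$

The parameters $n$ and $\rho$ are specified in the proofs and do not depend on the observations.

**Theorem 1.** *Let $1\le p\le\log_2N$. For every dataset in every order, the following hold with probability at least $1-\varepsilon$. Algorithm 1 holds at most*

$$CK^8\Lambda^6\varepsilon^{-2}\,N^{1/p}$$

*observations at any time, every rate $\hat b_k$ that it returns is positive, and $\|\hat\pi-\pi\|_{\mathrm{TV}}\le\varepsilon$.*

**Theorem 2.** *For every dataset, presented in uniformly random order, the same conclusions hold for Algorithm 2 with at most $CK^9\Lambda^{10}\varepsilon^{-2}$ observations.*

Theorem 2 covers independent observations from any common distribution, whether or not the model is correct. In both theorems, any number of draws can be made from $\hat\pi$ without returning to the data. For a single draw, a rejection step removes the factor $\varepsilon^{-2}$.

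**Corollary 2.1.** *A draw whose law is within $\varepsilon$ of $\pi$ in total variation can be produced in $p$ passes, $1\le p\le\log_2N$, while holding at most $CK^8\Lambda^7N^{1/p}$ observations. In random order it can be produced in one pass while holding at most $CK^9\Lambda^{11}$ observations.*

The proofs are in Appendix 1 of the Supplementary Material. The main step is to show that a mode under an inflated prior dominates every mode under a less inflated prior, coordinate by coordinate, up to a factor $2K$. Leverage scores computed at the earlier mode therefore control the subsampling error at the later one, however close the later one is to the boundary.

We now compare these results with all other methods. A *$p$-pass algorithm with memory $M\ge1$* reads the data $p$ times in the same order and keeps $M$ bits between consecutive observations. It knows its position in the stream, and it has unlimited computation and free random bits.

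**Theorem 3.** *Let $K\ge4\log_2N$, $1/N\le\alpha_k\le\bar\alpha$ and $p\ge1$. Suppose that a $p$-pass algorithm with memory $M$ returns, for every ordered dataset, a draw whose law is within $1/4$ of the posterior of $\omega$ in total variation. Then*

$$M\ge\frac{c\,N^{1/p}}{\log^8N}.$$

The proof, in Appendix 2, constructs a sparse posterior in which the large coordinates of one block determine which few observations matter for the next block. The theorem includes the uniform prior, so it holds even for log-concave posteriors.

If the entries of the $L_i$ have $O(\Lambda)$ bits, as they do in that construction, then our algorithms need only $O(\Lambda)$ bits per stored number (Remark 1). The two bounds therefore meet.

**Corollary 3.1.** *Under the conditions of Theorem 3, and for entries of $O(\log N)$ bits, the least memory of a $p$-pass sampler is $N^{1/p}$ up to a factor $(K\log N)^{O(1)}$. If $K$ is polylogarithmic in $N$, then of order $\log N/\log\log N$ passes are necessary and sufficient for polylogarithmic memory. In random order one pass is sufficient.*

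We have not optimized the powers of $K$ and $\Lambda$, and they are too large to guide tuning. The results concern memory and access to the data, and we do not bound the mixing time of (5). When all $\alpha_k\ge1$, the density $\hat\pi$ is log-concave. For very small $\alpha_k$, sampling can be NP-hard even with all the data in memory (Sontag and Roy, 2011).

## 3 Application to Latent Dirichlet Allocation

When the topics are known, the topic proportions of a text of $N$ words have the posterior (1), with $L_{ik}$ the probability of word $i$ under topic $k$. Theorems 1 and 2 then apply, with bounds that do not depend on the vocabulary.

In the experiments of Barile and Nemeth (2024) the topics are unknown and the observations are documents. We show that no analogue of Theorem 1 holds there. Consider two topics $\omega_1,\omega_2$ with independent symmetric $\operatorname{Dir}(\beta)$ priors, and let the topic proportion of each document be uniform on $[0,1]$.

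**Theorem 4.** *Fix $\beta>0$ and $0<\xi<1$. There is a constant $C'=C'(\beta,\xi)$ such that the following holds for infinitely many $N$. Suppose that a $p$-pass algorithm with memory $M$ samples the posterior of $(\omega_1,\omega_2)$ to within $1/4$ in total variation, for every corpus of $N$ documents with vocabulary size at most $C'\log N$ and document lengths at most $(\log N)^{C'}$. Then $pM\ge N^{1-\xi}$.*

The proof is in Appendix 3. The documents in it are ordered adversarially, and the memory needed for unknown topics in random order remains open.

---

# Supplementary Material

Appendix 1 proves Theorems 1 and 2 and Corollary 2.1. Appendix 2 proves Theorem 3, and Appendix 3 proves Theorem 4. All three use the function $\psi(y)=y-1-\log y=\int_1^y(t-1)t^{-1}\,\mathrm dt$, which satisfies

$$\psi(y)\ge\frac{(y-1)^2}{2\max(1,y)}\quad(y>0),\qquad\Big|\psi(y)-\frac{(y-1)^2}2\Big|\le|y-1|^3\quad\Big(|y-1|\le\frac12\Big).\tag{6}$$

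## A Appendix 1

### Proofs of the upper bounds

Write $\|d\|_H^2=d^\top Hd$. Inequalities between vectors are coordinatewise. For a set $B$ of observations and $\mu>0$, let

$$H^B_\mu(\theta)=\sum_{i\in B}\frac{L_iL_i^\top}{\ell_i(\theta)^2}+\mu\operatorname{diag}(\theta)^{-2}.$$

Since the $L_i$ are nonnegative,

$$\theta\le t\theta'\quad\text{implies}\quad H_\mu^B(\theta')\preceq t^2H_\mu^B(\theta).\tag{7}$$

The same is true if the terms carry nonnegative weights.

For $\mu\ge1$, let $\theta^\mu$ be the minimizer of $U_\mu=U-\mu\sum_k\log\theta_k$. The Hessian there is $H_\mu:=H_\mu^{\{1,\dots,N\}}(\theta^\mu)$, and the first-order condition is

$$\sum_i\frac{L_{ik}}{\ell_i(\theta^\mu)}+\frac\mu{\theta_k^\mu}=1,\qquad k=1,\dots,K.\tag{8}$$

It gives $\theta_k^\mu\ge\mu$, $\sum_k(\theta_k^\mu-\mu)=N$ and $H_\mu\theta^\mu=\mathbf 1$. The entries of $H_\mu$ are nonnegative and $2d_kd_l\le d_k^2\theta^\mu_l/\theta^\mu_k+d_l^2\theta^\mu_k/\theta^\mu_l$. Hence $H_\mu\preceq\operatorname{diag}(\theta^\mu)^{-1}\preceq I/\mu$.

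Call $\eta$ a *$\mu$-anchor* if $\|\eta-\theta^\mu\|_{H_\mu}\le\sqrt\mu/2$. Such a point satisfies $\theta^\mu/2\le\eta\le3\theta^\mu/2$. If $\mu\ge2N$, then $\mu\mathbf 1$ is a $\mu$-anchor, because $\|\mu\mathbf 1-\theta^\mu\|_{H_\mu}^2\le N^2/\mu$.

**Lemma 1.** *If $\eta$ is a $\mu$-anchor and $1\le\nu\le\mu$, then $\theta^\nu\le4K\eta$ and $\|\theta^\nu-\eta\|_{H_\mu}\le3K\sqrt\mu$.*

*Proof.* Let $x_i=\ell_i(\theta^\nu)/\ell_i(\theta^\mu)$ and $y_k=\theta_k^\nu/\theta_k^\mu$. Multiply (8) by $\theta_k^\nu$ and sum over $k$, and then do the same with $\mu$ and $\nu$ exchanged. This gives

$$\sum_ix_i+\mu\sum_ky_k=N+K\nu,\qquad\sum_ix_i^{-1}+\nu\sum_ky_k^{-1}=N+K\mu.$$

Adding the two equations shows that $\sum_i(x_i-1)^2/x_i+\mu\sum_ky_k\le2K\mu$. Thus $y_k\le2K$, and so $x_i\le2K$. It follows that

$$\|\theta^\nu-\theta^\mu\|_{H_\mu}^2=\sum_i(x_i-1)^2+\mu\sum_k(y_k-1)^2\le4K^2\mu+K\mu\le5K^2\mu.$$

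The claims follow from $\theta^\mu\le2\eta$ and the triangle inequality. ∎

We measure the size of a smooth function $E$ by the seminorm

$$[E]_\nu=\max\Big\{\nu^{-1/2}\big\|H_\nu^{-1/2}\nabla E(\theta^\nu)\big\|,\ \big\|H_\nu^{-1/2}\nabla^2E(\theta^\nu)H_\nu^{-1/2}\big\|_{\mathrm{op}}\Big\}.$$

We use Bernstein's inequality in Euclidean space, which follows from Pinelis (1994, Theorem 3.4). If the $X_i$ are independent and centred, with $\|X_i\|\le s$ and $\sum_i\mathbb E\|X_i\|^2\le v$, then

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2v+2st/3}\Big).$$

In particular, if $v=Ks$, $\lambda\ge1$ and $2\sqrt{K\lambda s}\le1$, then

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge2\sqrt{K\lambda s}\Big)\le2e^{-\lambda}.\tag{9}$$

For matrices we apply (9) in the Frobenius norm.

The error of a summary is

$$E_B(\theta)=V_B(\theta)+\sum_{i\in B}\log\ell_i(\theta)=\sum_{i\in B}(w_i-1)\Big\{\frac{\ell_i(\theta)}{\ell_i(\eta)}-\log\ell_i(\theta)\Big\}.$$

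Say that $B$ *has share $q$ at level $\mu$* if $H^B_{q\mu}(\theta^\mu)\preceq2qH_\mu$. This property passes to subsets of $B$. Every batch has share $1$ at every level.

**Lemma 2.** *Let $\eta$ be a $\mu$-anchor and $1\le\nu\le\mu$. Let $B$ have share $q$ at level $\mu$ and share $q'$ at level $\nu$, where $1\le q'\nu\le q\mu$. Put $\kappa=q\mu/(q'\nu)$. Suppose that $\lambda\ge1$ and $52\sqrt{K^3\lambda\kappa/n}\le\delta\le1$. Then $[E_B/q']_\nu\le\delta$ with probability at least $1-4e^{-\lambda}$.*

*If $q'=\nu=1$, then in addition, for every $i\in B$ with $m_i>1$ and every $\theta$,*

$$m_i\Big(\frac{\ell_i(\theta^1)}{\ell_i(\eta)}-1\Big)^2\le\delta^2,\qquad m_i\Big(\frac{\ell_i(\theta)}{\ell_i(\theta^1)}-1\Big)^2\le\delta^2\|\theta-\theta^1\|_{H_1}^2.\tag{10}$$

*Proof.* Let $H=2q'H_\nu$, $u_i=H^{-1/2}L_i/\ell_i(\theta^\nu)$ and $x_i=\ell_i(\theta^\nu)/\ell_i(\eta)$. Since $H\succeq H^B_{q'\nu}(\theta^\nu)$,

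$$\sum_{i\in B}\|u_i\|^2\le K,\qquad\|u_i\|^2\le\frac1{q'\nu}\sum_k\Big(\frac{L_{ik}\theta_k^\nu}{\ell_i(\theta^\nu)}\Big)^2\le\frac1{q'\nu}.$$

Let $G=H_1^B(\eta)$. In (2) we have $A_i\preceq\operatorname{diag}(\eta)\,G\operatorname{diag}(\eta)$, so $\tau_i\ge L_i^\top G^{-1}L_i/\ell_i(\eta)^2$. We compare $G$ with two other matrices.

First, (7) gives $G\preceq4H_1^B(\theta^\mu)\preceq8qH_\mu$. By the Cauchy–Schwarz inequality and Lemma 1,

$$(x_i-1)^2\le\tau_i\|\theta^\nu-\eta\|_G^2\le72K^2q\mu\,\tau_i.$$

Second, $\theta^\nu\le4K\eta$ and (7) give $G\preceq16K^2H$, so that $x_i^2\|u_i\|^2\le16K^2\tau_i$. Together these bounds yield

$$\|u_i\|\le x_i\|u_i\|+|x_i-1|\,\|u_i\|\le13K\sqrt{\kappa\tau_i}.$$

Put $s=169K^2\kappa/n$. If $m_i=1$, then $w_i=1$ and observation $i$ contributes no error. If $m_i>1$, then $m_i\tau_i\le1/n$, and so

$$m_i(x_i-1)^2\le q'\nu s,\qquad m_i\|u_i\|^2\le s.\tag{11}$$

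The normalized derivatives of the error are

$$\frac{H^{-1/2}\nabla E_B(\theta^\nu)}{\sqrt{q'\nu}}=\sum_i(w_i-1)\frac{(x_i-1)u_i}{\sqrt{q'\nu}},\qquad H^{-1/2}\nabla^2E_B(\theta^\nu)H^{-1/2}=\sum_i(w_i-1)u_iu_i^\top.$$

We have $\mathbb Ew_i=1$, $|w_i-1|\le m_i$ and $\operatorname{Var}w_i\le m_i$. By (11), in each sum the terms have norm at most $s$, and their second moments add up to at most $Ks$. By (9), both sums have norm at most $2\sqrt{K\lambda s}$ with probability at least $1-4e^{-\lambda}$. On this event $[E_B/q']_\nu\le4\sqrt{K\lambda s}\le\delta$. Finally, (10) follows from (11), the Cauchy–Schwarz inequality and $2s\le\delta^2$. ∎

**Lemma 3.** *Let $F(\theta)=b^\top\theta-\sum_iw_i'\log\ell_i(\theta)-\nu\sum_k\log\theta_k$, with all $w_i'\ge0$. If $[F-U_\nu]_\nu\le1/20$, then $F$ has a unique minimizer $\eta$, and $\|\eta-\theta^\nu\|_{H_\nu}\le\sqrt\nu/4$.*

*Proof.* If $\|d\|_{H_\nu}\le\sqrt\nu/2$, then $0<\theta^\nu+d\le3\theta^\nu/2$. By (7), $\nabla^2F(\theta^\nu+d)\succeq\frac49\nabla^2F(\theta^\nu)\succeq\frac25H_\nu$. On this ball we therefore have

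$$F(\theta^\nu+d)-F(\theta^\nu)\ge\tfrac15\|d\|_{H_\nu}^2-\tfrac1{20}\sqrt\nu\,\|d\|_{H_\nu}.$$

The right side is positive when $\|d\|_{H_\nu}>\sqrt\nu/4$. Strict convexity completes the proof. ∎

The next lemma passes from derivatives at one point to total variation. Let

$$Q=U-U(\theta^1)+K,\qquad T=C_1K\Lambda,\qquad R=\{\theta:Q(\theta)\le T\},$$

where the constant $C_1$ is large. In particular, $T\ge2K+2$.

**Lemma 4.** *We have $Q\ge0$ and $\pi(R^c)\le\varepsilon/100$. Suppose further that $E=\hat U-U$ satisfies $[E]_1\le\delta$, that (10) holds in every batch, and that $\gamma:=20T^2\delta\le1$. Then $|E-E(\theta^1)|\le\gamma$ on $R$, every $\hat b_k$ is positive, and*

$$\hat\pi(R^c)\le3\varepsilon/100,\qquad\|\hat\pi-\pi\|_{\mathrm{TV}}\le2\gamma+\varepsilon/50.$$

*Proof.* Let $d=\theta-\theta^1$, $y_i=\ell_i(\theta)/\ell_i(\theta^1)$ and $z_k=\theta_k/\theta_k^1$. By (8),

$$Q(\theta)=\sum_kz_k+\sum_i\psi(y_i)\ge0.$$

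*The error on $R$.* For $\theta\in R$ we have $z_k\le T$, and hence $y_i\le T$. By (6),

$$\|d\|_{H_1}^2=\sum_i(y_i-1)^2+\sum_k(z_k-1)^2\le2TQ(\theta)+K\le4T^2.$$

Let $\mathcal I=\{i:m_i>1\}$. For $i\in\mathcal I$, (10) gives $|y_i-1|\le2T\delta\le1/2$. By (6) again, $\sum_{\mathcal I}(y_i-1)^2\le3T$. Let $x_i=\ell_i(\theta^1)/\ell_i(\eta)$, where $\eta$ is the reference point of the batch containing $i$. Then

$$E(\theta)-E(\theta^1)=\sum_{i\in\mathcal I}(w_i-1)\big\{(x_i-1)(y_i-1)+\psi(y_i)\big\}.\tag{12}$$

The hypothesis $[E]_1\le\delta$ gives

$$\Big|\sum_{\mathcal I}(w_i-1)(x_i-1)(y_i-1)\Big|\le2T\delta,\qquad\Big|\sum_{\mathcal I}(w_i-1)(y_i-1)^2\Big|\le4T^2\delta.$$

Replacing $\psi(y_i)$ by $(y_i-1)^2/2$ changes (12) by at most

$$2T\delta\sum_{\mathcal I}(w_i+1)(y_i-1)^2\le2T\delta(6T+4T^2\delta)\le14T^2\delta.$$

Thus (12) is at most $\gamma$ in absolute value.

*Growth outside $R$.* The function $\hat Q=Q+E-E(\theta^1)$ differs from $\hat U$ by a constant, so it is convex. For $\theta\notin R$, choose $t\in(0,1)$ with $Q(\theta^1+td)=T$. At that point $\hat Q\ge T-1$, whereas $\hat Q(\theta^1)=K$. By convexity, $\hat Q(\theta)\ge(T-1-K)/t\ge T/(2t)$. The formula for $Q$ at $\theta^1+td$ also gives $t\sum_kz_k\le T$. Hence

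$$\hat Q(\theta)\ge\frac T4+\frac14\sum_kz_k\qquad(\theta\notin R).\tag{13}$$

If $\hat b_k\le0$, then $\hat Q$ is nonincreasing in $\theta_k$, which contradicts (13) because $R$ is bounded. The bound (13) also holds for $Q$, with no hypothesis on $E$.

*Integration.* We integrate against $\prod_kz_k^{\alpha_k-1}\,\mathrm dz$. By (13), the integrals of $e^{-Q}$ and $e^{-\hat Q}$ over $R^c$ are each at most $e^{-T/4}\prod_k4^{\alpha_k}\Gamma(\alpha_k)$.

On the box $\theta^1+[0,1]^K$ we have $Q\le2K$. Since $1\le\theta_k^1\le N+1$, this box has measure at least $(2N+2)^{-K}$. Each integral over $R^c$ is therefore at most $\zeta\int_Re^{-Q}$, where

$$\zeta=e^{-T/4}\{2e^2(N+1)\}^K\prod_k4^{\alpha_k}\Gamma(\alpha_k).$$

For large $C_1$ we have $\zeta\le\varepsilon/100$. Thus $\pi(R^c)\le\zeta$ and $\hat\pi(R^c)\le e^\gamma\zeta$, and

$$\|\hat\pi-\pi\|_{\mathrm{TV}}\le\frac{\int|e^{-\hat Q}-e^{-Q}|}{\int e^{-Q}}\le e^\gamma-1+2\zeta\le2\gamma+\varepsilon/50.\qquad∎$$

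**Lemma 5.** *With probability at least $1-e^{-\lambda}$, a summary keeps at most $4nK\log(N+1)+\lambda$ observations.*

*Proof.* We follow Cohen et al. (2016). Since $1-\tau_i=\det(A_i-v_iv_i^\top)/\det A_i$ and $\|v_i\|\le1$, a telescoping sum gives

$$\sum_i\tau_i\le-\sum_i\log(1-\tau_i)\le K\log(N+1).$$

Observation $i$ is kept with probability $1/m_i\le2n\tau_i$. The number $X$ kept is a sum of independent Bernoulli variables, so $\mathbb Ee^X\le e^{2\mathbb EX}$. Markov's inequality gives the claim. ∎

From now on $\lambda=C_2\Lambda$, where the constant $C_2$ is large.

*Proof of Theorem 1.* Take $\delta=\varepsilon/(80T^2)$ and $n=52^2K^3\lambda(2N)^{1/p}/\delta^2$. The point $\eta_0$ is a $\mu_0$-anchor. Suppose that $\eta_{j-1}$ is a $\mu_{j-1}$-anchor, and condition on the earlier passes. Lemma 2, with $q=q'=1$ and $\kappa=(2N)^{1/p}$, gives $[\hat U-U]_{\mu_j}\le\delta$ in pass $j$, except with probability $4e^{-\lambda}$.

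If $j<p$, Lemma 3 then shows that $\eta_j$ is a $\mu_j$-anchor. If $j=p$, then $\mu_p=1$ and Lemma 4 applies with $\gamma=\varepsilon/4$. Since $n\le CK^7\Lambda^5\varepsilon^{-2}N^{1/p}$, Lemma 5 gives the stated size. The total probability of failure is at most $5pe^{-\lambda}\le\varepsilon/100$. ∎

*Proof of Theorem 2.* Geometrically growing batches, each with its own reference point, were used for optimization by Frostig et al. (2015). Take the same $\delta$ as above, and put

$$\rho=12800K\lambda,\qquad n=52^2K^3\lambda\rho(J+1)^2/\delta^2.$$

Let $P_j=B_0\cup\dots\cup B_j$. The order is uniform and the batch sizes are multinomial, so the observations belong to $P_j$ independently, each with probability $q_j$. Define

$$D_j(\theta)=-\sum_{i=1}^N\big(q_j^{-1}1\{i\in P_j\}-1\big)\log\ell_i(\theta).$$

Let $\nu\in\{\mu_j,\mu_j/2\}$ and $u_i=H_\nu^{-1/2}L_i/\ell_i(\theta^\nu)$. As in Lemma 2, $\|u_i\|^2\le1/\nu$ and $\sum_i\|u_i\|^2\le K$. Hence (9) applies, with $s=2/\rho$, to both sums in the definition of $[D_j]_\nu$. Except with probability $8(J+1)e^{-\lambda}$, we obtain $[D_j]_\nu\le1/40$ for all these $j$ and $\nu$. Condition on an order and on batch sizes for which this holds. Then

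$$H^{P_j}_{q_j\nu}(\theta^\nu)=q_j\{H_\nu+\nabla^2D_j(\theta^\nu)\}\preceq2q_jH_\nu,$$

so $P_j$ has share $q_j$ at levels $\mu_j$ and $\mu_j/2$.

The point $\eta_l$ depends only on the weights of earlier batches. Suppose that it is a $\mu_l$-anchor. We apply Lemma 2 to $B_l$ with $(q,\mu)=(q_l,\mu_l)$. We take $(q',\nu)=(q_j,\mu_{j+1})$ for each $l\le j<J$, which gives $\kappa=2$, and also $(q',\nu)=(1,1)$, which gives $\kappa=\rho$. Except with conditional probability $4(J+1)e^{-\lambda}$,

$$[E_{B_l}/q_j]_{\mu_{j+1}}\le\frac\delta{J+1}\quad(l\le j<J),\qquad[E_{B_l}]_1\le\frac\delta{J+1}.\tag{14}$$

The point $\eta_0$ is a $\mu_0$-anchor because $\mu_0\ge2N$. If (14) holds for all $l\le j$, then

$$F_j-U_{\mu_{j+1}}=D_j+\sum_{l\le j}E_{B_l}/q_j$$

has seminorm at most $1/40+\delta\le1/20$ at level $\mu_{j+1}$. By Lemma 3, $\eta_{j+1}$ is a $\mu_{j+1}$-anchor.

By induction, outside the exceptional events, (14) holds for all $l$. Thus $[\hat U-U]_1\le\delta$, and (10) holds in every batch. Lemma 4 gives the accuracy and the positivity of $\hat b$. Since $n\le CK^8\Lambda^8\varepsilon^{-2}$, Lemma 5 applied to the $J+1$ batches gives the size. The total probability of failure is at most $13(J+1)^2e^{-\lambda}\le\varepsilon/100$. ∎

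*Proof of Corollary 2.1.* We use the Poisson estimator (Beskos et al., 2006) inside a rejection sampler, as do Chen et al. (2026). Run either algorithm with the same $T$ and $\lambda$, but with $\delta=1/(160T^2)$, so that $\gamma=1/8$. For each summary that enters the returned $\hat U$, also draw $\lceil C_3\Lambda\rceil$ independent copies of its weights, using the same $m_i$. These give copies $\hat U'=U+E'$ of $\hat U$. Lemma 5 gives the stated sizes. If any step fails or a size bound is exceeded, the output is arbitrary.

Condition on a successful main run. The copies are then independent, and $\mathbb EE'(\theta)=0$ for every $\theta$. By Lemma 2, each copy satisfies the hypotheses of Lemma 4 except with probability $4(J+1)e^{-\lambda}$.

Draw $\theta_0\sim\hat\pi$, and repeat the following trial until it accepts. Draw $\theta\sim\hat\pi$, and take a $\operatorname{Poisson}(1)$ number of unused copies. For each of them compute

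$$Z=\tfrac12+\{\hat U(\theta)-\hat U(\theta_0)\}-\{\hat U'(\theta)-\hat U'(\theta_0)\},$$

and let $\bar Z$ be $Z$ clipped to $[0,1]$. Accept $\theta$ with probability equal to the product of the $\bar Z$.

Suppose first that the supply of copies is unlimited. Given $\theta_0$, the trials are independent, and $\theta$ is accepted with probability $\exp(\mathbb E\bar Z-1)\ge e^{-1}$. For $\theta,\theta_0\in R$,

$$\mathbb EZ=\tfrac12+E(\theta)-E(\theta_0)\in[\tfrac14,\tfrac34],$$

and $Z\in[0,1]$ whenever the copy satisfies the hypotheses of Lemma 4. By (6) and (10), each term of (12) is at most $\delta^2(2T+4T^2)\le1$ in absolute value, for every outcome of the weights. Hence $|Z-\mathbb EZ|\le2N$, and

$$|\mathbb E\bar Z-\mathbb EZ|\le8N(J+1)e^{-\lambda}\le\varepsilon/100.$$

For $\theta_0\in R$, the accepted draw therefore has a density on $R$ proportional to $\hat\pi e^E$, and hence to $\pi$, up to a factor $e^{\pm\varepsilon/100}$. Its mass outside $R$ is at most $e\,\hat\pi(R^c)$. By Lemma 4, and allowing for the event $\theta_0\notin R$, its law is within $\varepsilon/4$ of $\pi$.

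The first $t$ trials all reject with probability at most $(1-e^{-1})^t$, and they use a $\operatorname{Poisson}(t)$ number of copies. For large $C_3$, the supply therefore runs out with probability at most $\varepsilon/4$. All other failures have total probability at most $\varepsilon/4$ when $C_2$ is large. ∎

**Remark 1.** Besides observations, the algorithms store weights, reference points, and the running values of $A_i$ and $g_B$. Each of these numbers can be stored in $O(\Lambda)$ bits.

- The weights are integers with $m_i\le K(N+1)$.
- Lemma 3 leaves a margin of $\sqrt\nu/4$, and $H_\nu\preceq I$. Reference points may therefore be rounded to multiples of $1/(4K)$.
- The proofs hold, with other constants, for any scores between $\tau_i$ and $3\tau_i$. Since $A_i\succeq I$, such scores can be computed from $A_i$ accumulated to $O(\Lambda)$ bits.
- An error $e$ in $g_B$ changes $[E_B]_\nu$ by at most $(N+K)\|e\|_\infty$. On $R$, it changes (12) by at most $2T(N+K)\|e\|_\infty$. Both effects are negligible when $\|e\|_\infty\le\exp(-C\Lambda)$, even after division by $q_j\ge1/(4N)$.

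## B Appendix 2

### Proof of the lower bound

*Proof of Theorem 3.* We encode a pointer-chasing problem in the data. Let $r\ge2$ and $m=2^r$. Take $s_0\in\{0,1\}^r$ and maps $f_1,\dots,f_p$ from $\{0,1\}^r$ to itself, and put $s_j=f_j(s_{j-1})$. We show that one posterior draw reveals $s_p$, and then that finding $s_p$ requires much memory.

*The data.* We use $2r(p+1)$ categories $(j,l,b)$, where $0\le j\le p$, $1\le l\le r$ and $b\in\{0,1\}$. Write $e(j,l,b)$ for their coordinate vectors. Any further coordinates have $L_{ik}=0$ for all $i$. They are independent of the others under $\pi$, so we ignore them.

Choose $T_0=C\log^2N\ge1$ so that the $T$ of Lemma 4 is at most $T_0$ when $\varepsilon=1/2$ and there are at most $4\log_2N$ categories. Put $c_p=\lceil10T_0\rceil$ and $c_{j-1}=20rmc_j$. The data consist of $p+1$ segments.

- Segment $0$ contains, for each $l$, $c_0$ copies of $e(0,l,s_{0,l})$.
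- Segment $j\ge1$ contains, for each $s\in\{0,1\}^r$ and each $l$, $c_j$ copies of

$$e\big(j,l,f_j(s)_l\big)+\frac1{4r}\sum_{l'=1}^re(j-1,l',1-s_{l'}).\tag{15}$$

There are at most $2rc_0=2rc_p(20r2^r)^p$ observations. Let $r\ge2$ be the largest integer for which this bound is at most $N$. If there is none, then $N^{1/p}\le640c_p$ and the theorem is trivial. Otherwise $rp\le\log_2N$, so at most $4\log_2N$ categories are used. The maximality of $r$ gives

$$m\ge cN^{1/p}/\log^4N.\tag{16}$$

Add further copies of one observation of segment $0$ until there are exactly $N$. Present the segments in the order $p,p-1,\dots,0$.

*A draw reveals $s_p$.* Call the categories $(j,l,s_{j,l})$ *active*. Call an observation *on the path* if it belongs to segment $0$, or if it is of the form (15) with $s=s_{j-1}$. Let $\theta^\circ$ minimize $U$ among vectors supported on the active categories. The minimum is attained with all active coordinates positive. Put $G_k=\sum_iL_{ik}/\ell_i(\theta^\circ)$. Then $G_k=1$ for active $k$.

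An observation on the path has exactly one positive entry in an active category, and that entry is $1$. For an active $k$ with first index $j$, it follows that $1=G_k\ge c_j/\theta_k^\circ$, so $\theta_k^\circ\ge c_j$. An observation (15) off the path has entry $1/(4r)$ in some active category with first index $j-1$. In segment $j$ we therefore have

$$\ell_i(\theta^\circ)\ge c_j\ \text{ on the path},\qquad\ell_i(\theta^\circ)\ge\frac{c_{j-1}}{4r}\ \text{ off the path}.$$

Now let $k$ be inactive, with first index $j$. Three groups of observations can contribute to $G_k$.

- In segment $j$, at most $mc_j$ observations have $L_{ik}=1$, and all are off the path. They contribute at most $4rmc_j/c_{j-1}=1/5$. There are none if $j=0$.
- In segment $j+1$, the $rc_{j+1}$ observations on the path contribute at most $1/4$.
- In segment $j+1$, those off the path contribute at most $rmc_{j+1}/c_j=1/20$.

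Thus $G_k\le1/2$. For every $\theta$ it follows that

$$U(\theta)-U(\theta^\circ)=\sum_k(1-G_k)(\theta_k-\theta_k^\circ)+\sum_i\psi\Big(\frac{\ell_i(\theta)}{\ell_i(\theta^\circ)}\Big)\ge\frac12\sum_{k\text{ inactive}}\theta_k+\sum_i\psi\Big(\frac{\ell_i(\theta)}{\ell_i(\theta^\circ)}\Big).$$

By Lemma 4 and continuity, $Q(\theta^\circ)\ge0$. The left side is therefore at most $T_0$ with posterior probability at least $0.99$. On this event the inactive coordinates sum to at most $2T_0$.

Each observation on the path in segment $p$ has $c_p$ copies, so on the same event its $\psi$ term is at most $1/10<\psi(1/2)$. Hence $\ell_i(\theta)\ge c_p/2\ge5T_0$, and its active coordinate exceeds $2T_0$. Comparing $\omega_{(p,l,0)}$ with $\omega_{(p,l,1)}$ for each $l$ now recovers $s_p$. The assumed algorithm thus finds $s_p$ with probability at least $0.7$ on every input.

*Finding $s_p$ requires memory.* This step is the round elimination argument for pointer chasing (Nisan and Wigderson, 1993; Guha and McGregor, 2009), which we include for completeness. Write $f_0=s_0$, and let $f_0,\dots,f_p$ be independent and uniform. Fix the algorithm's random bits so that its average success probability is at least $0.7$.

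Record the memory state at the end of every segment. Let $Y_j$ consist of the states recorded in the first $j$ passes, together with $s_0,\dots,s_{j-1}$. Each state is a function of the preceding state and of one $f_l$. Each pointer is a function of the preceding pointer and of one $f_l$. Fixing an initial sequence of states and an initial sequence of pointers therefore imposes separate conditions on the $f_l$, and they remain independent.

Let $\Delta_j$ be the expected total variation distance between the law of $s_j$ given $Y_j$ and the uniform law. Then $\Delta_0=0$. For $j<p$, let $Y$ consist of $Y_j$ and the states recorded after segments $p,\dots,j+1$ in pass $j+1$. Two facts follow from conditional independence.

- Given $Y_j$, the variable $Y$ is a function of $f_{j+1},\dots,f_p$, and $s_j$ is a function of $f_j$. So $s_j$ has the same law given $Y$ as given $Y_j$.
- Given $Y$, the rest of $Y_{j+1}$ is a function of $f_0,\dots,f_j$. So $f_{j+1}$ has the same law given $Y_{j+1}$ as given $Y$.

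Let $t(Y,s)\in[0,1]$ be the total variation distance between the law of $f_{j+1}(s)$ given $Y$ and the uniform law. The two facts give

$$\Delta_{j+1}=\mathbb E\,t(Y,s_j)\le\Delta_j+\frac1m\sum_s\mathbb E\,t(Y,s)\le\Delta_j+\Big\{\frac1{2m}\sum_sI\big(f_{j+1}(s);Y\big)\Big\}^{1/2}.$$

Here $I$ denotes mutual information, and the last step uses the inequalities of Pinsker and Jensen. The $f_{j+1}(s)$ are independent, so the last sum is at most the entropy of $Y$, which is at most $p(p+1)M+pr$.

The output is a function of $Y_p$. Hence

$$0.7\le\frac1m+\Delta_p\le\frac14+p\Big\{\frac{p(p+1)M+pr}{2m}\Big\}^{1/2}.$$

Since $pr\le\log_2N$, this gives $m\le CM\log^4N$. Together with (16), it proves the theorem. ∎

Corollary 3.1 follows from Theorem 3, Corollary 2.1 and Remark 1. For $p>\log_2N$ we have $N^{1/p}<2$, and it suffices to use $\lfloor\log_2N\rfloor$ passes.

## C Appendix 3

### Latent Dirichlet allocation

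*Proof of Theorem 4.* We use the following result of Razborov (1992). Two players hold subsets of a set of size $m$, with the promise that the subsets share at most one element. Deciding whether they intersect, with error probability at most $1/3$, requires $\Omega(m)$ bits of communication.

Let the vocabulary have $2r$ words, with $r$ large. Constants in this proof may depend on $\beta$ and $\xi$. The players' ground set consists of the $m=\frac12\binom{2r}r$ sets of $r$ words that contain the first word.

*The likelihood.* Put $t_w=r(\omega_{1w}+\omega_{2w})$ and $\phi_w=\omega_{1w}/(\omega_{1w}+\omega_{2w})$. Then $\sum_wt_w=2r$ and $\sum_wt_w\phi_w=r$. A document $d$ with word counts $n_w$ and length $|d|$ has likelihood

$$\Phi_d(\phi)\prod_w(t_w/r)^{n_w},\qquad\Phi_d(\phi)=\int_0^1\prod_w\{u\phi_w+(1-u)(1-\phi_w)\}^{n_w}\,\mathrm du.$$

We claim that $\log\Phi_d$ is $|d|^2$-Lipschitz in the maximum norm. As a function of the value $\phi$ attached to one word occurrence, $\Phi_d$ has the form $\phi\int ug(u)\,\mathrm du+(1-\phi)\int(1-u)g(u)\,\mathrm du$. Here $g$ is a nonzero nonnegative combination of the functions $u^j(1-u)^{|d|-1-j}$. For each of these functions, the ratio of the two integrals is $(j+1)/(|d|-j)\in[1/|d|,|d|]$. The derivative of $\log\Phi_d$ in this one value is therefore at most $|d|$ in absolute value. Summing over the $|d|$ occurrences proves the claim.

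*Documents that detect one split of the vocabulary.* Let $q$ be the largest even integer with $q^q\le m^{\xi/4}$, and let $h=q^{\lceil8/\xi\rceil+4}$. For large $r$ we have $q\le2r$ and $q^q\ge m^{\xi/8}$, so that $h^q\ge mq^{4q}$. Define

$$c_k=(-1)^k\binom{q+2}kk^q,\qquad k=1,\dots,q+2.$$

For large $r$, $\sum_k|c_k|\le q^{2q}$. Differences of order $q+2$ annihilate polynomials of degree at most $q+1$, so

$$\sum_kc_kk^{-s}=0\qquad(s=-1,0,\dots,q-1).\tag{17}$$

The sum $\sum_kc_k\log k$ is the difference of order $q+2$ of $u^q\log u$ at zero. The derivative of that order is $-q!/u^2$. The mean value theorem for differences gives

$$\sigma:=-\frac12\sum_kc_k\log k\ge\frac{q!}{2(q+2)^2}.$$

Since $q\ge cr/\log r$, the number $\sigma$ grows faster than every power of $r$.

Stirling's series for $\log n!$, stopped after the term in $n^{-(q-1)}$, has a remainder bounded by the first omitted term, and hence by $q!/n^{q+1}$. Let $a=h\sum_kc_kk\log k$. By (17), the function $G(j)=\sum_kc_k\log\{(khj)!\}$ satisfies

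$$G(0)=0,\qquad|G(j)-aj+\sigma|\le q^{-q}/m\quad(j\ge1).\tag{18}$$

For a set $x$ of $r$ words, let $d(x,k)$ be the document containing each word of $x$ exactly $kh$ times. Let $\mathcal D^+(x)$ contain $c_k$ copies of $d(x,k)$ for each $k$ with $c_k>0$. Let $\mathcal D^-(x)$ contain $|c_k|$ copies for each $k$ with $c_k<0$. By (17), these two collections have the same number of documents and the same count of every word.

If $S$ is a set of $r$ words and $j=|x\cap S|$, then

$$\Phi_{d(x,k)}(1_S)=\frac{(khj)!\,\{kh(r-j)\}!}{(khr+1)!}.$$

By (18), replacing $\mathcal D^-(x)$ by $\mathcal D^+(x)$ changes $\sum_d\log\Phi_d(1_S)$ by a quantity independent of $S$, plus $\sigma\,1\{S\in\{x,x^c\}\}$, with an error of at most $2q^{-q}/m$.

*The corpus.* For every set $x$ of $r$ words, each player contributes $\mathcal D^+(x)$ if $x$ belongs to that player's subset, and $\mathcal D^-(x)$ otherwise. Let $\mathcal H(\phi)$ be the sum of $\log\Phi_d(\phi)$ over these documents. It is Lipschitz with constant

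$$A=4mq^{2q}\{(q+2)hr\}^2.$$

The second player also contributes, for each word $w$, $N_0=40r^2A$ copies of the two-word document $(w,w)$. For this document $\Phi_d=\{1-\phi_w(1-\phi_w)\}/3$.

The number $N$ of documents does not depend on the players' subsets. Every word has the same total count $n_*\ge2N_0$. For large $r$,

$$m\le N\le m^{1+\xi/2}r^C\le m^{1+\xi},$$

and all document lengths are at most $r^C$. Since $r$ is of order $\log N$, the corpus has the dimensions stated in the theorem. Up to an additive constant, its log-likelihood is

$$\mathcal L(\omega)=-n_*\sum_w\psi(t_w)+N_0\sum_w\log\{1-\phi_w(1-\phi_w)\}+\mathcal H(\phi).\tag{19}$$

*A draw reveals the common element.* Suppose that the subsets share exactly one element $x^*$. Let $\omega^*$ be the pair of topics that are uniform on $x^*$ and on its complement, so that $\mathcal L(\omega^*)=\mathcal H(1_{x^*})$. For any $\omega$, let $S=\{w:\omega_{1w}>\omega_{2w}\}$ and $e=\|\phi-1_S\|_\infty\le1/2$. The second term of (19) is at most $-N_0e/2$. Suppose that $S$ is neither $x^*$ nor its complement. There are two cases.

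First let $|S|=r$. If both players' subsets were empty, then $\mathcal H(1_S)$ would be the same for all $S$ of size $r$, by symmetry. The actual corpus is obtained by at most $2m$ replacements of $\mathcal D^-$ by $\mathcal D^+$, whose errors add up to at most $1$. Two of these replacements favour $x^*$, and at most one favours $S$. Thus $\mathcal H(1_S)\le\mathcal H(1_{x^*})-\sigma+2$, and

$$\mathcal L(\omega)\le-N_0e/2+\mathcal H(1_S)+Ae\le\mathcal L(\omega^*)-\sigma+2.$$

Next let $|S|\ne r$. Since $\sum_wt_w\phi_w=r$, we have $1\le\sum_w|t_w-1|+2re$. Hence either $e\ge1/(4r)$, or $|t_w-1|\ge1/(4r)$ for some $w$. In the latter case $\psi(t_w)\ge1/(40r^2)$ by (6). In both cases the first two terms of (19) add up to at most $-2A$. Since $\mathcal H(\phi)\le\mathcal H(1_{x^*})+A$, we obtain $\mathcal L(\omega)\le\mathcal L(\omega^*)-A$.

It remains to bound the normalizing constant from below. Let $n=2rn_*$ be the total number of words in the corpus. The likelihood is a homogeneous polynomial of degree $n$ in $\omega$ with nonnegative coefficients. On the set $\{\omega\ge(1-1/n)\omega^*\}$ it is therefore at least one quarter of its value at $\omega^*$.

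This set contains the points $(1-1/n)\omega^*+v/n$, where $v$ is any pair of probability vectors with all entries at least $1/(4r)$. These points form a fraction $(2n)^{-2(2r-1)}$ of the parameter space. On them, the prior density relative to the uniform law is at least $\exp(-Cr\log n)$. Since $\log n\le Cr$, the set has prior mass at least $\exp(-Cr^2)$. The posterior probability that $S$ is neither $x^*$ nor its complement is therefore at most

$$4\exp\{Cr^2-\min(\sigma-2,A)\},$$

which tends to zero as $r\to\infty$.

*The protocol.* Place the first player's documents before the second player's. The players simulate the algorithm by exchanging its memory, which costs at most $2pM$ bits. They compute $S$ from its output. With $O(r)$ further bits they check whether $S$ or its complement belongs to both subsets.

This protocol is always correct when the subsets are disjoint. When they intersect, it is correct with probability at least $3/4-o(1)$. Razborov's bound gives $pM\ge cm$. Since $N^{1-\xi}\le m^{1-\xi^2}$, we obtain $pM\ge N^{1-\xi}$ for all large $r$. ∎
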